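\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,tcolorbox,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}

\title{\Large Coupling, Proximity, and Extrapolation: The Best-Response Complexity of Quasi-Nash Equilibria in Nonsmooth Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moreau-smoothed best-response (BR) schemes quickly reduce a proximal residual in nonsmooth potential games. With one player, a small residual places the iterate near an approximately stationary point. We show that this fails with two players and that no other scheme can repair it. First, we construct Lipschitz identical-interest games between two strongly convex players in which any randomized algorithm needs $\Omega(2^n)$ queries, in dimension $n$, to come within a constant distance of a constant-accuracy quasi-Nash equilibrium (QNE). This holds even if each query reveals a player's entire objective against a chosen rival strategy. Second, we identify the responsible parameter, the Lipschitz constant $L$ of the coupling between players. For a $G$-Lipschitz potential with initial gap $\Delta$, let $\kappa=L\Delta/\epsilon^2$. The initial point is always within $\Delta/\epsilon$ of an $\epsilon$-QNE, and $\mathcal O(\kappa)$ rounds of smoothed BRs find one. We prove that reducing the distance $\Delta/\epsilon$ by a constant factor already takes $\Omega(\kappa/\log\kappa)$ queries when $G/\epsilon\gtrsim\sqrt{\log\kappa}$. Third, we show that this threshold is sharp up to powers of $\log\log\kappa$: below it, an extrapolated BR scheme needs only $o(\kappa)$ rounds.
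\end{abstract}

\textbf{Key words.} nonsmooth games, potential games, quasi-Nash equilibria, best-response schemes, Moreau envelope, oracle complexity

\section{Introduction}\label{Sec-1}

A Nash equilibrium (NE) \cite{nash} need not exist when the players' problems are nonconvex. The usual target is then its first-order counterpart, the quasi-Nash equilibrium (QNE) \cite{pang-scutari}, which coincides with the NE for convex players. This paper asks how many best responses (BRs) it takes to approach a QNE when the objectives are Lipschitz but possibly nonsmooth. We study the $N$-player game $\mathcal G(\mathbf f,X)$ in which player $i\in[N]$ solves
\begin{equation}
 \min_{x_i\in X_i}\ f_i(x_i,x_{-i}),
\end{equation}
where each $X_i\subset\R^{n_i}$ is compact and convex and $X\triangleq\prod_iX_i$. We assume that the game has an exact potential \cite{monderer-shapley}. The objectives may be expectations. Our lower bounds grant exact access to them and therefore also cover sampling-based schemes, while our upper bounds count exact BRs.

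\subsection{Related work}\label{Sec-1.1}

Two lines of work bear on this question. (I) \emph{Best-response and smoothing schemes.} BR schemes converge under contractivity \cite{facchinei-pang,lsps} or potentiality \cite{lei-shanbhag}, and surrogation extends them to QNE \cite{pang-razaviyayn}. Our starting point is the work of Xiao and Shanbhag \cite{xiao-shanbhag}, who replace each objective by its Moreau envelope in the player's own variable. They show that this preserves the equilibria of strongly convex games, and they bound the residual of the smoothed game when that game has a potential. For weakly convex games, they relate exact smoothed equilibria to approximate QNE under a Lipschitz condition on the subdifferentials. Xiao \cite{xiao} pursues a similar program with randomized smoothing. The model for such results is weakly convex minimization, where a small gradient of the Moreau envelope certifies proximity to an approximately stationary point without any smoothness \cite{davis-drusvyatskiy}.

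(II) \emph{Lower bounds.} Exponential query bounds are known for fixed points \cite{hpv} and nonconvex zero-sum games \cite{bcch}, which have no potential, and for potentials at very high accuracy \cite{hubacek-yogev}. Two results are closer to ours. Carmon et al.\ \cite{cdhs} show that finding an $\epsilon$-stationary point of an $L$-smooth function takes $\Omega(L\Delta/\epsilon^2)$ queries. Their functions have gradients of order $\sqrt{L\Delta}$, so they do not remain Lipschitz as $L\to\infty$. Kornowski and Shamir \cite{kornowski-shamir} show that approaching an approximately stationary point of a Lipschitz function takes exponentially many local queries, although the weaker Goldstein stationarity is tractable \cite{zhang}. Their theorem imposes no convexity, and it yields no polynomial bound in $L$ because the finest scale of their functions is exponentially small in the number of queries. Neither result allows BR queries (see Table~\ref{T1}).

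\begin{tcolorbox}
\textbf{Gap:} It is not known whether a potential, convexity of each player's problem, and exact best responses suffice to approach an approximate QNE of a nonsmooth game efficiently, as they do when there is one player.
\end{tcolorbox}

\begin{table}[htb]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccccc}
\toprule
Literature & Convexity & Oracle & $G/\epsilon$ & Target & Lower bound\\
\midrule
\cite{cdhs} & none & derivatives & $\sqrt\kappa$ & $\epsilon$-stationary & $\kappa$\\
\cite{kornowski-shamir} & none & local & constant & near $\epsilon$-stationary & $2^{\Omega(n)}$\\
Cor.~\ref{cor}-(i) & strong, player-wise & entire $f_i(\bullet,x_{-i})$ & constant & near $\epsilon$-QNE & $2^n$\\
Cor.~\ref{cor}-(ii) & strong, player-wise & entire $f_i(\bullet,x_{-i})$ & $\sqrt{\log\kappa}$ & near $\epsilon$-QNE & $\kappa/\log\kappa$\\
\bottomrule
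\end{tabular}
\caption{Lower bounds up to constant factors, where $\kappa=L\Delta/\epsilon^2$.}\label{T1}
\end{table}

\subsection{Outline and contributions}\label{Sec-1.2}

Section~\ref{Sec-2} fixes the model. Sections~\ref{Sec-3} and~\ref{Sec-4} contain the lower and upper bounds, and Section~\ref{Sec-5} lists what remains open. Let $G$ be the Lipschitz constant of the potential, $\Delta$ its initial gap, and $L$ the Lipschitz constant of the coupling. The results are stated in terms of
\[
 \kappa\triangleq L\Delta/\epsilon^2\qquad\text{and}\qquad\gamma\triangleq G/\epsilon .
\]

(I) \textbf{Lower bounds for strongly convex potential games.} We answer the question above in the negative, already for two strongly convex players with a common objective. (I.A) \emph{Nonsmooth coupling.} Without a bound on $L$, it takes $\Omega(2^n)$ queries to come within a constant distance of a constant-accuracy QNE. Exhaustive search is therefore optimal up to the base of the exponential. (I.B) \emph{Lipschitz coupling.} If $\gamma\gtrsim\sqrt{\log\kappa}$, it takes $\Omega(\kappa/\log\kappa)$ queries to come within $c\Delta/\epsilon$ of an $\epsilon$-QNE, although distance $\Delta/\epsilon$ is free. The proofs combine two constructions: a Lipschitz function that hides a long descent path at many scales, and a lifting of this function to a game whose BRs reveal only local information.

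\smallskip
(II) \textbf{BR schemes for weakly convex potential games.} (II.A) \emph{Cyclic scheme.} A standard argument shows that cyclic Moreau-smoothed BR (\textbf{MS-CBR}) finds an $\epsilon$-QNE in $\mathcal O(\kappa)$ rounds, however nonsmooth each objective is in its own variable. By (I.B), this is optimal up to one logarithm. (II.B) \emph{Extrapolated scheme.} We introduce a scheme (\textbf{MS-EBR}) that needs $o(\kappa)$ rounds for every fixed $\gamma$. It shows that the condition on $\gamma$ in (I.B) is essentially necessary. To our knowledge, (I.B) and (II.B) are new even for first-order minimization. Table~\ref{T2} collects the bounds.

\begin{table}[htb]
\centering\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Regime & Lower bound (Cor.~\ref{cor}) & Upper bound\\
\hline
no bound on $L$, constant accuracy & $\Omega(2^n)$ & $2^{\mathcal O(n)}$ (Prop.~\ref{free})\\
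\hline
$\gamma\gtrsim\sqrt{\log\kappa}$ & $\Omega(\kappa/\log\kappa)$ & $\mathcal O(\kappa)$ (Thm.~\ref{thm-cbr})\\
\hline
$\gamma$ large and fixed, $\kappa\to\infty$ & $\kappa^{1-\mathcal O(\gamma^{-2})}$ & $\kappa\exp\big(-\Omega((\gamma^{-2}\log\kappa)^{1/3})\big)$ (Thm.~\ref{thm-ebr})\\
\hline
\end{tabular}
\caption{Queries needed to approach an $\epsilon$-QNE with two players.}\label{T2}
\end{table}

\noindent\textbf{Notation.} Norms are Euclidean, $\Pi_X$ is the projection onto $X$, and $\partial$ is the Clarke subdifferential. We write $f_i'(x;v)$ for the directional derivative of $f_i(\bullet,x_{-i})$ at $x_i$ along $v$. The letters $c,C$ and the symbols $\mathcal O,\Omega$ refer to absolute constants, which we have not tried to optimize.

\section{Preliminaries}\label{Sec-2}

This section describes the games, the solution concept, and the oracle.

\subsection{Potential games and coupling}

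Algorithms know $X$, an initial point $x^0\in X$, and the constants below.

\smallskip
\emph{Assumption $\mathrm A$.} (A1) There is a $G$-Lipschitz $P:X\to\R$ with $P(x^0)-\min_XP\le\Delta$ such that, for every $i$, the difference $f_i-P$ does not depend on $x_i$. (A2) Each $f_i(\bullet,x_{-i})$ is $\rho$-weakly convex for some finite $\rho\le L$; that is, it becomes convex after adding $\frac\rho2\|\bullet\|^2$. (A3) (Coupling) Each difference $f_i(\bullet,x_{-i})-f_i(\bullet,y_{-i})$ is $L\|x_{-i}-y_{-i}\|$-Lipschitz on $X_i$.

\smallskip
Condition (A3) does not restrict terms that involve only $x_i$. It holds, for example, for Cournot-type objectives $g_i(x_i)+p_i(x_{-i})^\top x_i$ with nonsmooth $g_i$ and $L$-Lipschitz $p_i$. We speak of \emph{nonsmooth coupling} when no bound on $L$ is imposed.

\subsection{Quasi-Nash equilibria and the BR oracle}

\begin{definition}[Approximate QNE]
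A point $x\in X$ is an \emph{$\epsilon$-QNE} if $f_i'(x;y_i-x_i)\ge-\epsilon\|y_i-x_i\|$ for all $i\in[N]$ and $y_i\in X_i$. It is a \emph{weak $\epsilon$-QNE} if the same holds with $-\epsilon$ on the right-hand side. \hfill$\Box$
\end{definition}

The weak notion is the one used in \cite{xiao-shanbhag}. If every $X_i$ has diameter at most $D$, an $\epsilon$-QNE is a weak $\epsilon D$-QNE. We prove the lower bounds for the weak notion and the upper bounds for the other.

\begin{definition}[BR oracle]
A \emph{query} is a pair $(i,x_{-i})$, and its answer is the entire function $f_i(\bullet,x_{-i})$. A \emph{round} consists of $N$ queries. Algorithms may be adaptive and randomized, and their computation is unrestricted. \hfill$\Box$
\end{definition}

One query yields player $i$'s values, subgradients, and exact BR against $x_{-i}$, as well as her Moreau-smoothed and surrogated BRs for all parameters and centers.

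\subsection{What Moreau smoothing certifies}

For $\eta>0$ with $\eta\rho<1$, define the Moreau-smoothed BR
\begin{equation}\label{prox}
 \widehat x_i^\eta(x)\triangleq\argmin_{y_i\in X_i}\Big\{f_i(y_i,x_{-i})+\tfrac1{2\eta}\|y_i-x_i\|^2\Big\}.
\end{equation}
The \emph{residual} $(x_i-\widehat x_i^\eta(x))/\eta$ is the gradient at $x_i$ of the Moreau envelope of player $i$'s constrained objective. The next two facts are standard and do not use (A3).

\begin{proposition}\label{free}
Suppose (A1) and (A2) hold.\\
(i) A point at which all residuals have norm at most $\epsilon$ can be found in $1+2\Delta/(\eta\epsilon^2)$ rounds.\\
(ii) If $P(x)\le\min_XP+\epsilon\delta$, then $x$ is within $\delta$ of an $\epsilon$-QNE. In particular, $x^0$ is within $\Delta/\epsilon$ of an $\epsilon$-QNE, and the best point of an $(\epsilon\delta/G)$-net of $X$ is within $\delta$ of one.
\end{proposition}
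\begin{proof}
(i) If player $i$'s residual has norm above $\epsilon$, replacing $x_i$ by $\widehat x^\eta_i(x)$ lowers $P$ by at least $\eta\epsilon^2/2$. (ii) Following Ekeland \cite{ekeland}, let $\bar x$ minimize $P+\epsilon\|\bullet-x\|$ over $X$. Then $\|\bar x-x\|\le\delta$, and $P(y)\ge P(\bar x)-\epsilon\|y-\bar x\|$ for all $y\in X$.
\end{proof}

At the point found in (i), each $\widehat x_i^\eta(x)$ is $\epsilon$-stationary against $x_{-i}$. For $N=1$, this gives an $\epsilon$-QNE within distance $\eta\epsilon$. For $N\ge2$, the $N$ certificates refer to different profiles, and there may be no nearby profile that serves all players.

\section{Lower bounds for strongly convex potential games}\label{Sec-3}

The following theorem is the main result of the paper.

\begin{theorem}[Query lower bound]\label{main}
There is an absolute constant $c>0$ with the following property. Let $G,L,\Delta,\epsilon>0$, let $n\ge1$ and $1\le K\le c\gamma^2$ be integers, and suppose that
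\[
 Q\triangleq c\min\big\{2^n,\ (\kappa/K)^{K/(K+1)}\big\}\ge1 .
\]
Then there are a compact convex set $Z\subset\R^{n+1}$ of diameter $D\in[c\Delta/\epsilon,\Delta/\epsilon]$ and a random function $P$ such that the following hold for the game with $X_1=X_2=Z$, $f_1=f_2=P$, and $x^0=0$.\\
(i) Every realization satisfies Assumption A. Moreover, $\nabla P$ is $L$-Lipschitz and $P$ is $(\epsilon/D)$-strongly convex in each player's strategy.\\
(ii) For any algorithm that makes at most $Q$ queries, with probability at least $0.99$ the output is farther than $D/1500$ from every weak $\epsilon D$-QNE, and hence from every $\epsilon$-QNE and every NE.
\end{theorem}

\begin{corollary}\label{cor}
There are absolute constants $c_0,C>0$ such that the following hold for algorithms that succeed with probability at least $1/2$ on two-player identical-interest games with strongly convex players and strategies in $\R^{n+1}$. In (i) $n$ is large, and in (ii) and (iii) $\kappa$ is large and $n\ge\log_2\kappa$.\\
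(i) Coming within $c_0$ of a weak $c_0$-QNE takes $\Omega(2^n)$ queries, even if the strategy sets have diameter at most $1$ and $P$ is $1$-Lipschitz and $c_0$-strongly convex in each strategy.\\
(ii) If $\gamma^2\ge C\log\kappa$, coming within $c_0\Delta/\epsilon$ of an $\epsilon$-QNE takes $\Omega(\kappa/\log\kappa)$ queries.\\
(iii) If $C\le\gamma^2\le C\log\kappa$, the same task takes $\Omega\big((\kappa/\gamma^2)^{1-C/\gamma^2}\big)$ queries.
\end{corollary}
\begin{proof}
For (i), take $K=G=1$, $\epsilon=\Delta=\sqrt c$, and $\kappa=4^n$. For (ii), take $K=\lceil\log\kappa\rceil$. For (iii), take $K=\lfloor c\gamma^2\rfloor$.
\end{proof}

A strategy will be a pair $p=(\tau,z)\in\R\times\R^n$, whose first coordinate we call the clock. Both players gain from advancing the clock, but they can do so only while $z$ follows a hidden path. Subsection~\ref{Sec-3.1} turns a nonconvex function into a game between convex players. Subsection~\ref{Sec-3.2} builds the path, and subsection~\ref{Sec-3.3} proves the theorem.

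\subsection{From Lipschitz landscapes to convex games}\label{Sec-3.1}

Fix $r>0$ and call a $14$-Lipschitz function $\phi:\R^{n+1}\to[r,\infty)$ a \emph{landscape}. Let $B_p$ be the open ball about $p$ of radius $\phi(p)/100$. Then
\begin{equation}\label{osc}
 0.86\,\phi(p)\le\phi\le1.14\,\phi(p)\quad\text{on }B_p .
\end{equation}
Let $\partial^*\phi(p)$ be the closed convex hull of $\bigcup_{w\in B_p}\partial\phi(w)$. The Clarke subdifferential is generated by limits of gradients taken outside any given null set \cite[Theorem 2.5.1]{clarke}. Hence a non-strict linear inequality satisfied by $\nabla\phi$ almost everywhere in $B_p$ holds on $\partial^*\phi(p)$.

We smooth $\phi$ at a scale proportional to its own value by applying the Lasry--Lions regularization \cite{lasry-lions} to its square. With $M\triangleq10^6$, define $g>0$ by
\[
 \psi(p)\triangleq\max_w\big\{\phi(w)^2-M\|w-p\|^2\big\},\qquad
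 g(p)^2\triangleq\min_{p'}\big\{\psi(p')+2M\|p'-p\|^2\big\}.
\]

\begin{lemma}[Regularization]\label{reg}
For every landscape $\phi$, the following hold.\\
(i) $0.99\,\phi\le g\le1.01\,\phi$.\\
(ii) $\nabla g(p)=\lambda v$ for some $\lambda\in[0.99,1.01]$ and $v\in\partial^*\phi(p)$. In particular, $\|\nabla g\|\le15$.\\
(iii) $\nabla g$ is Lipschitz, and its derivative along any unit-speed line has norm at most $3M/g$ almost everywhere.\\
(iv) If another landscape agrees with $\phi$ on $B_p$, its regularization agrees with $g$ at $p$.
\end{lemma}
\begin{proof}
The function $\psi$ is finite and $2M$-weakly convex, and $g^2$ is its Moreau envelope with parameter $1/(4M)$. The envelope with parameter $\eta$ of a $\rho$-weakly convex function has a $(1/\eta)$-Lipschitz gradient when $\eta\rho\le1/2$ \cite[Lemma 12]{renaud}. Thus $\nabla(g^2)$ is $4M$-Lipschitz.

Any maximizer $w$ in the definition of $\psi(p')$ satisfies $M(w-p')\in\phi(w)\partial\phi(w)$. Therefore $M\|w-p'\|\le14(\phi(p')+14\|w-p'\|)$, which gives $\|w-p'\|\le28\phi(p')/M$. Now let $p'$ be the minimizer in the definition of $g(p)^2$. By Danskin's formula,
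\begin{equation}\label{danskin}
 2g(p)\nabla g(p)=4M(p-p')\in\mathrm{conv}\{2M(w-p'):w\text{ a maximizer for }\psi(p')\}.
\end{equation}
Hence $\|p-p'\|\le14\phi(p')/M$, and so $\|p-p'\|\le28\phi(p)/M$. These bounds allow both optimizations to be restricted to points of $B_p$, which proves (iv). They also show that $p'$ and all maximizers for $\psi(p')$ and $\psi(p)$ lie within $10^{-4}\phi(p)$ of $p$. At these points, $\phi/\phi(p)\in[0.998,1.002]$. Then (i) follows from $\phi(p')^2\le g(p)^2\le\psi(p)$, and (ii) follows from \eqref{danskin}. Finally, differentiating $\nabla g=\nabla(g^2)/(2g)$ gives the bound $(2M+15^2)/g$, which proves (iii).
\end{proof}

For strategies $x,y\in\R^{n+1}$, write $m\triangleq(x+y)/2$ and $d\triangleq(x-y)/2$. With $A\triangleq10^4$, define
\begin{equation}\label{lift}
 H(x,y)\triangleq\begin{cases}g(m)+A^2\|d\|^2/g(m),&\text{if }A\|d\|\le g(m),\\ 2A\|d\|,&\text{otherwise.}\end{cases}
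\end{equation}
This is the disagreement penalty $A\|x-y\|$ with its kink rounded off over a variable width. It equals $g$ on the diagonal and does not depend on $g$ outside the rounded region. The possible diagonal traces of separately convex functions in the plane are studied in \cite{kurka-pokorny}.

\begin{lemma}[Lifting]\label{lem-lift}
The function $H$ is symmetric, convex in $x$, convex in $y$, and $\mathcal O(1)$-Lipschitz. Its gradient is $\mathcal O(1/r)$-Lipschitz. If $\xi$ is the projection of $Ad/g(m)$ onto the unit ball, then
\begin{equation}\label{gradH}
 \nabla_mH=(1-\|\xi\|^2)\nabla g(m),\qquad\nabla_dH=2A\xi .
\end{equation}
\end{lemma}
\begin{proof}
The two expressions in \eqref{lift} have equal values and gradients where $A\|d\|=g(m)$. This gives \eqref{gradH} and the bound on $\nabla H$. The derivative of $\xi$ has norm at most $(A+15)/g(m)$ in both regions. Together with Lemma~\ref{reg}, this gives the Lipschitz bound for $\nabla H$.

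Let one player move along a line, so that $\dot m=v$ and $\dot d=\pm v$ for a unit vector $v$. Since $\dot H$ is Lipschitz, it suffices to show that $\ddot H\ge0$ almost everywhere. On the set $\{A\|d\|\ge g\}$, the derivative $\dot H$ agrees with that of the convex function $2A\|d\|$, so $\ddot H\ge0$ almost everywhere on this set. Almost everywhere on its complement,
\[
 \ddot H=(1-\|\xi\|^2)\,\ddot g+\frac{2A^2}{g}\Big\|\dot d-\frac{\dot g}{g}\,d\Big\|^2\ \ge\ \frac{-3M+2(A-15)^2}{g}>0 .\qedhere
\]
\end{proof}

\subsection{A multiscale path}\label{Sec-3.2}

A valley of a Lipschitz function is about as wide as it is deep, or wider. To stay hidden, a descending path must therefore leave the span of its past at a linear rate on every time scale. We achieve this by adding new directions at geometrically spaced scales. We let $K$ scales move simultaneously, which costs only a factor $\sqrt K$ in speed.

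Fix integers $K,k^*\ge1$ and set
\[
 \theta\triangleq10^{-3},\qquad b\triangleq2/\theta^2,\qquad T\triangleq b^{k^*},\qquad\alpha\triangleq K^{-1/2},\qquad r\triangleq\beta\triangleq\frac{\alpha\theta^2}{8b^2},\qquad w_k\triangleq b^k2^{\lfloor k/K\rfloor}.
\]
Note that $bw_k\le w_{k+1}\le2bw_k$. The \emph{level} $k(j)$ of an index $1\le j<T$ is the largest $k$ such that $b^k$ divides $j$. Its \emph{group} is $q(j)\triangleq\lfloor k(j)/K\rfloor$. Put $j^+\triangleq j+b^{k(j)}\le T$, and let $j^-\ge0$ be the largest multiple of $b^{k(j)+1}$ below $j$.

\emph{Slots.} Starting from $s_1\triangleq0$, let slot $j<T$ be the interval $[s_j,s_{j+1}]$ of length $w_{Kq(j)}$, and put $S\triangleq s_T$. For $k\le k^*$, consider the indices strictly between two consecutive multiples of $b^k$. At most $b^{k-Kq}$ of them belong to group $q$, and only groups $q\le k/K$ occur. Hence
\begin{equation}\label{slots}
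 \text{their slots have total length at most }\textstyle\sum_{q\le k/K}b^k2^q\le2w_k .
\end{equation}
In particular, $T-1\le S\le2T^{1+1/K}$.

\emph{Amplitudes.} For $j<T$, the function $a_j(\tau)$ vanishes until time $s_j$. Afterwards it grows at rate $\alpha$ during the slots of group $q(j)$ and is constant otherwise, until it reaches its final value $\bar a_j\triangleq\alpha w_{k(j)}/b$. For the last index, put $a_T(\tau)\triangleq\max\{0,\tau-S\}$, $T^-\triangleq0$, and $s_{T^+}\triangleq\infty$. For $0\le j\le T$, let $E_j\triangleq(\sum_{i>j}a_i^2)^{1/2}$.

\emph{Heights.} For $1\le j\le T$ and $\tau\ge s_j$, let $t_j\triangleq s_{j^-+1}\le s_j$ and
\begin{equation}\label{height}
 h_j(\tau)\triangleq r+\min\big\{2\beta(\tau-s_j)+\theta a_j(\tau),\ 2\beta(\tau-t_j)\big\}.
\end{equation}
Then $h_j(s_j)=r$, and $2\beta\le h_j'\le1$ almost everywhere. Call $j$ a \emph{record} at time $\tau\ge s_j$ if $h_j(\tau)>h_i(\tau)$ for every $i>j$ with $s_i\le\tau$.

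\begin{lemma}[Schedule]\label{sched}
(i) For $j<T$, we have $a_j(s_{j+1})\ge\alpha/b$ and $a_j(s_{j^+})=\bar a_j$. Moreover, $\sum_{j}(a_j')^2\le1$ almost everywhere.\\
(ii) If $s_j\le\tau\le s_{j^+}$, then $E_j(\tau)\le\theta a_j(\tau)$ and $\tau-s_j\le5ba_j(\tau)/\alpha$.\\
(iii) If $j$ is a record at time $\tau$, then $E_j(\tau)\le3\theta a_j(\tau)$ and $h_j(\tau)\le r+2\theta a_j(\tau)$.
\end{lemma}
\begin{proof}
For $j=T$, parts (ii) and (iii) are immediate. Let $j<T$ have level $k$ and group $q$. For $0\le l\le k$, the slots of group $q$ among $j,\dots,j+b^l-1$ have total length at least $w_l$. Indeed, if $l<Kq$, slot $j$ alone suffices. Otherwise there are $b^{l-Kq}$ such slots, each of length $w_{Kq}$. Thus
\begin{equation}\label{growth}
 a_j(s_{j+b^l})\ge\min\{\bar a_j,\alpha w_l\},\qquad0\le l\le k .
\end{equation}

(i) The first two claims are \eqref{growth} with $l=0$ and $l=k$. If $a_j$ grows during slot $i<T$, then $q(j)=q(i)$ and $j\le i<j^+$. Each of the $K$ levels of this group contains at most one such $j$, so $\sum_j(a'_j)^2\le K\alpha^2=1$. After time $S$, only $a_T$ grows.

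(ii) Slot $j$ has length at most $w_k$. During this slot, $E_j=0$ and $a_j\ge\alpha(\tau-s_j)/b$. Now let $\tau$ lie in slot $i$, where $b^l\le i-j<b^{l+1}$ and $l<k$. Since $\bar a_j\ge\alpha w_l$, \eqref{growth} gives $a_j\ge\alpha w_l$. The indices in $(j,i]$ have levels $l'\le l$. At most $b^{l+1-l'}$ of them have level $l'$, and each of these has amplitude at most $\alpha w_lb^{l'-l-1}$. Hence
\[
 E_j^2\le\alpha^2w_l^2\sum_{l'\le l}b^{l'-l-1}\le\tfrac2b\,a_j^2=\theta^2a_j^2 .
\]
By \eqref{slots}, we also have $\tau-s_j\le(s_{j+1}-s_j)+2w_{l+1}\le ba_j/\alpha+4bw_l\le5ba_j/\alpha$.

(iii) Since $20\beta b/\alpha\le\theta$, the bound on $h_j$ follows once we show $\tau-s_j\le10ba_j/\alpha$. If $\tau\le s_{j^+}$, both claims follow from (ii). Otherwise put $i\triangleq j^+$, so that $a_j=\bar a_j$. The number $i^-$ is a multiple of $b^{k+1}$ below $i\le j^-+b^{k+1}$, so $t_i\le t_j$. Thus $h_i<h_j$ forces $2\beta(\tau-s_i)+\theta a_i<2\beta(\tau-t_j)$. By \eqref{slots},
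\[
 \theta a_i<2\beta(s_i-t_j)\le4\beta w_{k+1}\le8\beta bw_k=\theta^2a_j .
\]
If $i<T$, then $a_i<\bar a_j\le\bar a_i$, so $\tau<s_{i^+}$ by (i). Hence (ii) applies to $i$ in all cases. The amplitudes with indices strictly between $j$ and $i$ are constant after time $s_i$. Therefore $E_j(\tau)\le E_j(s_i)+a_i+E_i\le3\theta a_j$ and $\tau-s_j\le5b(a_j+a_i)/\alpha\le10ba_j/\alpha$.
\end{proof}

The schedule is public. The hidden data are directions $u=(u_1,\dots,u_T)$ in $\R^n$, which define
\[
 c_j(\tau)\triangleq\sum_{i\le j}a_i(\tau)u_i\quad(0\le j\le T),\qquad\Gamma\triangleq c_T .
\]
Call $u$ \emph{regular} if, for all $j$ and $\tau$,
\begin{equation}\label{regular}
 \|u_j\|\le3,\qquad c_j\text{ is $3$-Lipschitz},\qquad\|\Gamma(\tau)-c_j(\tau)\|\le5E_j(\tau).
\end{equation}

\begin{lemma}[Random directions]\label{gauss}
Let $u_1,\dots,u_T$ be independent with law $\mathcal N(0,I/n)$. Then $u$ is regular with probability at least $1-5T^218^{-n}$. Each $u_j$ lies in any fixed ball of radius $1/10$ with probability at most $6^{-n}$.
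\end{lemma}
\begin{proof}
The Chernoff bound $(te^{(1-t^2)/2})^n$ holds for $\mathbb P[\|u_1\|\ge t]$ if $t>1$ and for $\mathbb P[\|u_1\|\le t]$ if $t<1$. It is at most $18^{-n}$ for $t=3$ and at most $6^{-n}$ for $t=1/10$. A centered ball has the largest Gaussian measure among its translates, which proves the second claim.

The map $\tau\mapsto(a_i(\tau))_i$ is piecewise affine with fewer than $2T$ breakpoints. Form a list of coefficient vectors consisting of the coordinate vectors, the vectors $(a_i')_{i\le j}$ on each piece, and the tails $(a_i)_{i>j}$ at each breakpoint. The list has at most $5T^2$ members. With the stated probability, $\|\sum_i\l_iu_i\|\le3\|\l\|$ for every member $\l$. The first two conditions in \eqref{regular} then follow from Lemma~\ref{sched}-(i). At any time, a tail is a sum $\l+\l'$ of nonnegative multiples of two members with nonnegative entries. Hence $\|\l\|+\|\l'\|\le\sqrt2\|\l+\l'\|$, and the third condition follows from $3\sqrt2\le5$.
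\end{proof}

\subsection{The hard games}\label{Sec-3.3}

For regular $u$ and $p=(\tau,z)$, define $\pi_j(p)\triangleq\|z-c_j(\tau)\|-10E_j(\tau)-r$ for $0\le j\le T$, and
\begin{equation}\label{phi}
 \phi(p)\triangleq r+\max\Big\{0,\ \pi_0(p),\ \max_{j\ge1:\ s_j\le\tau}\ \min\{h_j(\tau),\pi_j(p)\}\Big\}.
\end{equation}
The $j$th term is a well around $c_j(\tau)$, surrounded by a plateau of public height $h_j(\tau)$. With $g$ and $H$ constructed from $\phi$, the game is
\begin{equation}\label{game}
 Z\triangleq[-2S,2S]\times\{z:\|z\|\le7S\},\qquad P(x,y)\triangleq H(x,y)+\tfrac1{2S}\|x-y\|^2-\beta\langle e_0,m\rangle,
\end{equation}
where $e_0\triangleq(1,0)$. The last term draws the clock forward at rate $\beta$, whereas a plateau rises at rate at least $2\beta$ and pushes it back. Hiding a descent direction in a random narrow cone is an idea of \cite{kornowski-shamir}. Steering points off a hidden path back toward its start goes back to \cite{hpv,hubacek-yogev}.

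\begin{lemma}\label{land}
The function $\phi$ is a landscape, and $\phi(p)\le\max\{r,\varrho(p)\}$ for $\varrho(p)\triangleq\|z-\Gamma(\tau)\|$. The inner maximum in \eqref{phi} may be restricted to the records at time $\tau$.
\end{lemma}
\begin{proof}
Each $\pi_j$ is $1$-Lipschitz in $z$ and $13$-Lipschitz in $\tau$. When term $j$ enters at $\tau=s_j$, we have $\pi_j=\pi_{j-1}$ and $h_j=r$, so it does not exceed term $j-1$. Thus $\phi$ is continuous and hence $14$-Lipschitz. By \eqref{regular},
\begin{equation}\label{sandwich}
 \varrho-r-15E_j\le\pi_j\le\varrho-r-5E_j,
\end{equation}
which gives the bound on $\phi$. If $j$ is not a record, let $i>j$ be the last maximizer of $h_i$ among the indices $i\ge j$ with $s_i\le\tau$. Then $i$ is a record, so $E_j\ge a_i\ge3E_i$ by Lemma~\ref{sched}-(iii). Now \eqref{sandwich} gives $\pi_i\ge\pi_j$. Since also $h_i\ge h_j$, term $j$ is redundant.
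\end{proof}

\subsubsection{Equilibrium analysis}

All approximate equilibria sit at the end $p^*\triangleq(2S,\Gamma(2S))$ of the path. Put $\zeta\triangleq10^{-4}\beta$.

\begin{proposition}[Location of approximate QNE]\label{location}
If $(x,y)$ is a weak $(\zeta S/2)$-QNE of the game \eqref{game}, then its midpoint satisfies $\|m-p^*\|\le10^{-3}S$.
\end{proposition}
\begin{proof}
\emph{Reduction to the landscape.} Adding the two players' inequalities gives
\[
 \langle\nabla_mP,m'-m\rangle+\langle\nabla_dP,d'-d\rangle\ge-\zeta S\qquad\text{whenever }m'\pm d'\in Z .
\]
Here $\|\nabla_mP\|\le16$, $\|m\|\le8S$, and $\nabla_dP=2A\xi+4d/S$ is a nonnegative multiple of $d$. If $d\ne0$, the choice $m'=0$, $d'=-2Sd/\|d\|$ yields $4A\|\xi\|\le129$. So $\|\xi\|\le0.01$ in all cases. Taking $d'=0$ and using \eqref{gradH} and Lemma~\ref{reg}-(ii), we obtain $\lambda\in[3/4,5/4]$ and $v=(v_\tau,v_z)\in\partial^*\phi(m)$ such that
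\begin{equation}\label{vi}
 \langle\lambda v-\beta e_0,\ m'-m\rangle\ge-\zeta S\qquad\text{for all }m'\in Z .
\end{equation}

\emph{Gradients near $m$.} Write $m=(\tau,z)$. Each $p'=(\tau',z')\in B_m$ is of at least one of the following types, and at almost every such point $\nabla\phi$ is the gradient of the corresponding piece.
\begin{itemize}
\item \emph{Floor:} $\phi(p')=r$, with gradient $0$.
\item \emph{Plateau:} $\phi(p')=r+h_j(\tau')\ge2r$ and $\tau'\ge0$, with gradient $(h_j',0)$, where $h_j'\ge2\beta$.
\item \emph{Wall:} $\phi(p')=r+\pi_j(p')$ and $\pi_j(p')\ge0$. The clock component of the gradient has modulus at most $13$, and the other component is the unit vector along $z'-c_j(\tau')$.
\end{itemize}
By \eqref{osc}, $B_m$ cannot contain both floor points and plateau points.

At a wall point, $\|\Gamma(\tau')-c_j(\tau')\|\le5E_j\le\|z'-c_j(\tau')\|/2$. Hence $z'-c_j(\tau')$ and $z'-\Gamma(\tau')$ make an angle of at most $30^\circ$. Moreover, \eqref{sandwich} and \eqref{osc} give $\varrho(p')\ge\phi(p')\ge0.86\phi(m)$, while $z'-\Gamma(\tau')$ and $z-\Gamma(\tau)$ differ by at most $0.04\phi(m)$. These two vectors therefore make an angle of at most $3^\circ$.

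Let $\nu$ be the unit vector along $z-\Gamma(\tau)$ if $B_m$ contains a wall point, and let $\nu=0$ otherwise. The $z$-component of every wall gradient has inner product at least $0.8$ with $\nu$. Put $\omega\triangleq\langle v_z,\nu\rangle$. Checking each type and passing to $\partial^*\phi(m)$, we find that
\begin{equation}\label{types}
\begin{aligned}
 v_\tau&\ge2\beta-20\omega&&\text{if $B_m$ has no floor point},\\
 v_\tau&\le20\omega&&\text{if $B_m$ has no plateau point},\\
 \omega&\ge0.8&&\text{if $B_m$ has neither}.
\end{aligned}
\end{equation}

\emph{Testing \eqref{vi}.} The point $z-S\nu$ lies on the segment from $z$ to $\Gamma(\tau)-S\nu$, and $\|\Gamma(\tau)\|\le6S$. Thus $(\tau,z-S\nu)\in Z$, and \eqref{vi} gives $\lambda\omega\le\zeta$.

Suppose that $B_m$ contains a plateau point. Since $\phi(m)\le13S$, we have $\tau\ge-S$, so $m-Se_0\in Z$ and \eqref{vi} gives $\lambda v_\tau\le\beta+\zeta$. But there is no floor point, so \eqref{types} gives $\lambda v_\tau\ge3\beta/2-20\zeta$, a contradiction.

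Hence there is no plateau point, and $\lambda v_\tau-\beta\le20\zeta-\beta\le-\beta/2$. Taking $m'=(2S,z)$ yields $2S-\tau\le2\cdot10^{-4}S$. Since $\omega<0.8$, there is a floor point $p'\in B_m$, and $\|p'-m\|\le r$ by \eqref{osc}. Its clock exceeds $S$, so $\pi_T(p')\le0$; that is, $\varrho(p')\le r$. Therefore $\varrho(m)\le5r$ and $\|m-p^*\|\le5r+4(2S-\tau)\le10^{-3}S$.
\end{proof}

\subsubsection{Complexity analysis}

Since $P$ is symmetric, a query amounts to a strategy $y=(\tau,z)$, and its answer is $P(\bullet,y)$. We say that $y$ \emph{hits} the index $j\ge1$ if
\[
 a_j(\tau)>0\qquad\text{and}\qquad\|z-c_j(\tau)\|\le a_j(\tau)/10 .
\]
Given $y$ and $u_1,\dots,u_{j-1}$, a hit confines $u_j$ to a ball of radius $1/10$. The next lemma shows that a query reveals at most one direction beyond the last index that it hits.

\begin{lemma}[Locality of best responses]\label{local}
Let $0\le J<T$, and let $u,\tilde u$ be regular with $u_i=\tilde u_i$ for $i\le J+1$. If $y$ hits no index greater than $J$ under either $u$ or $\tilde u$, then $P_u(\bullet,y)=P_{\tilde u}(\bullet,y)$ on $\R^{n+1}$.
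\end{lemma}
\begin{proof}
Fix $x$ and note that $\|d\|=\|m-y\|$. If $A\|d\|\ge\max\{g_u(m),g_{\tilde u}(m)\}$, the claim follows from \eqref{lift}. By symmetry, we may therefore assume that $A\|m-y\|<g_u(m)$. By Lemma~\ref{reg}-(iv), it suffices to show that $\phi_u=\phi_{\tilde u}$ on the ball $B_m$ associated with $\phi_u$.

Suppose that they differ at $p=(\tau',z')\in B_m$, and let $\Phi$ be the larger value. By \eqref{osc} and Lemma~\ref{reg}-(i), $\|p-y\|\le\phi_u(p)/80\le\Phi/80$. The terms of \eqref{phi} with $j\le J+1$ agree for $u$ and $\tilde u$. By Lemma~\ref{land}, $\Phi$ is thus attained by a record $j\ge J+2$, and $\Phi\le r+h_j(\tau')$. For the sequence that gives the smaller value, we must have $\pi_j(p)<h_j(\tau')$. We work with this sequence from now on.

Put $a\triangleq a_j(\tau)$ and $\hat a\triangleq a_j(\tau')$. Lemma~\ref{sched}-(iii) gives
\[
 \|z'-c_j(\tau')\|\le2r+32\theta\hat a,\qquad\|p-y\|\le(r+\theta\hat a)/40 .
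\]
Since $a_j$ is $1$-Lipschitz, the second bound implies $\hat a\le1.01a+r$. Consequently,
\[
 \|z-c_j(\tau)\|\le2r+32\theta\hat a+4\|p-y\|\le4r+34\theta a .
\]
If $a\ge100r$, then $y$ hits $j$. If $a<100r$, then $\|p-y\|\le r$ and $\|z-c_{j-1}(\tau)\|\le8r+3a\le308r$. As $\tau'\ge s_j$, Lemma~\ref{sched}-(i) gives $a_{j-1}(\tau)\ge\alpha/b-r\ge3080r$, so $y$ hits $j-1$. Both cases contradict the hypothesis.
\end{proof}

The remaining argument follows the usual pattern for chains of random directions \cite{cdhs}.

\begin{proof}[Proof of Theorem~\ref{main}]
Let $T$ be the smallest power of $b$ that exceeds $Q$, so that $b\le T\le bQ$. For $c\le1/b$, we have $T\le2^n$ and hence $n\ge21$. Draw $u$ as in Lemma~\ref{gauss}, conditioned on being regular, and consider the game \eqref{game}.

(i) By Lemma~\ref{lem-lift}, $P$ is $(1/S)$-strongly convex in each strategy. On $Z\times Z$, it is $G_0$-Lipschitz with an $L_0$-Lipschitz gradient, where $G_0=\mathcal O(1)$ and $L_0=\mathcal O(1/\beta)$. Since $P(0,0)\le2r$ and $P\ge-2\beta S$, the initial gap is at most $\Delta_0\triangleq4\beta S$. The diameter of $Z$ is $D_0=\sqrt{212}\,S<15S$. Put $\epsilon_0\triangleq\zeta/30$, so that $\epsilon_0D_0\le\zeta S/2$ and $\epsilon_0/D_0\le1/S$. Then $\epsilon_0D_0/\Delta_0$ is an absolute constant in $(0,1)$, and
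\[
 (G_0/\epsilon_0)^2=\mathcal O(K),\qquad L_0\Delta_0/\epsilon_0^2=\mathcal O(KS)=\mathcal O(KT^{1+1/K}).
\]
For small enough $c$, these two quantities are at most $\gamma^2$ and $\kappa$. All three ratios are invariant under rescaling the strategies and the objective. Rescaling so that $(\epsilon_0,\Delta_0)$ becomes $(\epsilon,\Delta)$ proves (i).

(ii) We work in the unscaled game and fix the algorithm's random seed. Assume that it makes exactly $T-1$ queries $y^1,\dots,y^{T-1}$, and let $y^T$ be the midpoint of its output. Say that $y^t$ \emph{jumps} if it hits some index $j\ge t$.

Suppose that the output is within $S/100$ of a weak $\epsilon_0D_0$-QNE. By Proposition~\ref{location}, $\|y^T-p^*\|\le0.011S$. At $y^T$ we then have $\varrho\le0.044S$ and $a_T\ge0.98S$, so $y^T$ hits $T$. Since $S/100\ge D_0/1500$, it suffices to bound the probability of a jump.

Let $\mathcal E_t$ be the set of regular $u$ for which none of $y^1,\dots,y^{t-1}$ jumps. If $u,\tilde u\in\mathcal E_t$ share their first $t-1$ directions, then they produce the same $y^1,\dots,y^t$. This follows by induction, applying Lemma~\ref{local} to query $s<t$ with $J=s-1$. Now fix $j\ge t$ and $u_1,\dots,u_{j-1}$. All completions in $\mathcal E_t$ produce the same $y^t$, and this point hits $j$ only if $u_j$ lies in one fixed ball of radius $1/10$. By Fubini's theorem and Lemma~\ref{gauss}, the event $\mathcal E_t\cap\{y^t\text{ hits }j\}$ has Gaussian probability at most $6^{-n}$. Summing over $t$ and $j$ and conditioning on regularity, the probability of a jump is at most
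\[
 \frac{T^26^{-n}}{1-5T^218^{-n}}\le2(2/3)^n<0.01 .
\]
Averaging over the seed completes the proof.
\end{proof}

\begin{remark}
The failure of the Moreau certificate is visible at the initial point. Lemmas~\ref{land} and~\ref{reg}-(iv) give $g=r$ on the ball $\{\|p\|\le r/5\}$. By \eqref{game} and convexity, the exact BR to $0$ therefore has norm at most $\beta r/A^2\le D_0/T$. A proximal step is no longer than the distance to a minimizer. In the games of Corollary~\ref{cor}-(i), the point $x^0$ is thus within $\mathcal O(2^{-n})$ of its Moreau-smoothed BR for every $\eta>0$. Yet it is at constant distance from every weak $c_0$-QNE. \hfill$\Box$
\end{remark}

\begin{remark}
(i) Theorem~\ref{main} concerns first-order conditions and distances. A profile at which no player can lower her \emph{cost} by more than $\epsilon$ is still found in $1+\Delta/\epsilon$ rounds of exact BRs. (ii) Two queries reveal $P$ and $\nabla P$ at a point. The theorem therefore applies to first-order methods for constrained smooth minimization as well. \hfill$\Box$
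\end{remark}

\section{BR schemes for weakly convex potential games}\label{Sec-4}

We return to $N$-player games satisfying Assumption A with finite $L$. Both schemes in this section output an $\epsilon$-QNE itself. A \emph{$(\mu,\sigma)$-routine} is a procedure that, given $x\in X$, either halts the computation with an $\epsilon$-QNE or returns $x^+\in X$, together with the value of $P(x)-P(x^+)$, such that
\[
 P(x)-P(x^+)\ge\max\{\mu,\ \sigma\|x-x^+\|\}.
\]
When iterated from $x^0$, such a routine halts within $1+\Delta/\mu$ calls.

\subsection{MS-CBR under Lipschitz coupling}

The first scheme is proximal alternating minimization, and its analysis is the standard one \cite{abrs}. We include it because it matches Corollary~\ref{cor}-(ii) and underlies the second scheme.

\begin{algorithm}[htb]
\caption{Moreau-smoothed Cyclic BR (\textbf{MS-CBR}), one call}
{\it Initialize:} Given $x\in X$, set $\eta=1/(2L)$ and $x^+=x$.

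{\it Iterate for $i=1,\dots,N$:} Replace $x_i^+$ by $\widehat x_i^\eta(x^+)$, as defined in \eqref{prox}.

{\it Return:} If $3L\|x^+-x\|\le\epsilon$, halt with output $x^+$. Otherwise return $x^+$.
\end{algorithm}

\begin{theorem}[Complexity of \textbf{MS-CBR}]\label{thm-cbr}
Under Assumption A, \textbf{MS-CBR} is an $(\epsilon^2/(9L),\epsilon/3)$-routine that costs one round. Hence it finds an $\epsilon$-QNE in at most $1+9\kappa$ rounds.
\end{theorem}
\begin{proof}
Player $i$ responds to a profile $y_{-i}$ with $\|y_{-i}-x^+_{-i}\|\le\|x^+-x\|$. By optimality in \eqref{prox}, the derivative of $f_i(\bullet,y_{-i})$ at $x_i^+$ along any feasible unit direction is at least $-2L\|x^+_i-x_i\|$. By (A3), replacing $y_{-i}$ by $x^+_{-i}$ changes this derivative by at most $L\|x^+-x\|$. Thus $x^+$ is a $3L\|x^+-x\|$-QNE. Summing the players' decreases gives $P(x)-P(x^+)\ge L\|x^+-x\|^2$, which yields the claim when $3L\|x^+-x\|>\epsilon$.
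\end{proof}

\subsection{MS-EBR under Lipschitz coupling}

The bound above does not use $G$. When $\gamma$ is small, a descent trajectory cannot bend sharply at every scale, and its nearly straight stretches can be extrapolated. Our scheme tries pattern moves, as in \cite{hooke-jeeves}, over windows of many lengths. Its analysis uses a martingale argument in the spirit of \cite{burkholder} and of selective prediction \cite{drucker,qiao-valiant}.

For an integer $J\ge1$, put
\[
 k\triangleq\lceil(3840\gamma J)^2\rceil,\qquad W\triangleq4J2^k,\qquad\mathcal W\triangleq\{4J2^l:0\le l<k\}.
\]
\textbf{MS-EBR} is obtained by applying the following construction $J$ times, starting from \textbf{MS-CBR}.

\begin{algorithm}[htb]
\caption{Moreau-smoothed Extrapolated BR (\textbf{MS-EBR}), one layer}\label{alg-ebr}
{\it Initialize:} Given a $(\mu,\sigma)$-routine $\mathcal A$ and $x\in X$, set $y^0=x$ and $\sigma'=(1-\frac1{2J})\sigma$.

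{\it Iterate for $t=1,\dots,W$:}

\noindent(i) Set $y=\mathcal A(y^{t-1})$.

\noindent(ii) While there is $w\in\mathcal W$ with $w\le t$ for which $\bar y=\Pi_X[2y-y^{t-w}]$ satisfies
\begin{equation}\label{test}
 P(y)-P(\bar y)\ge\mu+\sigma'\|y-\bar y\|,
\end{equation}
replace $y$ by $\bar y$. Then set $y^t=y$.

{\it Return:} Return the current $y$ as soon as $P(x)-P(y)\ge4W\mu$.
\end{algorithm}

\subsubsection{Descent analysis}

\begin{lemma}[One layer]\label{layer}
Suppose that $\gamma\ge1$ and $\epsilon/6\le\sigma'<\sigma\le\epsilon$. If $\mathcal A$ costs at most $R$ rounds, then Algorithm~\ref{alg-ebr} is a $(4W\mu,\sigma')$-routine that costs at most $W(R+5k)$ rounds.
\end{lemma}
\begin{proof}
Every move lowers $P$ by at least $\sigma'$ times its length, so a returned point has the required properties. A difference of two values of $P$ is computed in one round by changing one player's strategy at a time. There are at most $W$ calls and $4W$ accepted extrapolations, hence at most $5Wk$ tests of \eqref{test}. This gives the cost.

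It remains to show that the algorithm returns or halts. Suppose instead that it produces $y^0,\dots,y^W$ with total decrease below $4W\mu$. Then
\begin{equation}\label{length}
 \textstyle\sum_{t}\|y^t-y^{t-1}\|\le24W\mu/\epsilon .
\end{equation}
The decrease in each call of $\mathcal A$ exceeds $\sigma'$ times the length of the move by at least $\mu/(2J)$. For $w\in\mathcal W$ and $w\le t\le W-w$, it follows that
\[
 P(y^t)-P(y^{t+w})\ge\sigma'\|y^t-y^{t+w}\|+w\mu/(2J).
\]
Put $e\triangleq\|y^{t+w}-2y^t+y^{t-w}\|$. The point $\Pi_X[2y^t-y^{t-w}]$ is within $e$ of $y^{t+w}$, yet it fails \eqref{test}. Thus $w\mu/(2J)-(G+\sigma')e<\mu$. Since $w\ge4J$ and $\sigma'\le G$,
\begin{equation}\label{bend}
 e/(2w)\ge a\triangleq\mu/(16JG).
\end{equation}

Pick a uniform point of $[0,W)$. For $0\le l\le k$, let $[t_1,t_2)$ be the dyadic subinterval of length $W2^{-l}$ that contains it, and put $V_l\triangleq(y^{t_2}-y^{t_1})/(t_2-t_1)$. Then $(V_l)$ is a martingale with conditionally symmetric increments, and these have norm at least $a$ by \eqref{bend}. Let $U\triangleq48\mu/\epsilon\ge a$. By \eqref{length}, $\mathbb E\|V_l\|\le U/2$, so $\mathbb P[\|V_l\|\le U]\ge1/2$.

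The convex function $\chi(v)\triangleq(U^2+\|v\|^2)^{1/2}$ has Hessian at least $I/(12U)$ on $\{\|v\|\le2U\}$. Hence, for $\|v\|\le U$ and $\|v'\|=a$,
\[
 \tfrac12\chi(v+v')+\tfrac12\chi(v-v')-\chi(v)\ge a^2/(24U).
\]
By convexity, the same holds for $\|v'\|\ge a$, and the left-hand side is always nonnegative. Therefore
\[
 U/2\ge\mathbb E\chi(V_k)-\chi(V_0)\ge ka^2/(48U).
\]
This gives $k\le24(768\gamma J)^2$, whereas $k\ge25(768\gamma J)^2$ by definition.
\end{proof}

\subsubsection{Complexity analysis}

\begin{theorem}[Complexity of \textbf{MS-EBR}]\label{thm-ebr}
Suppose that Assumption A holds, $\gamma\ge1$, and $\kappa\ge2$. With a suitable $J\ge0$, the number of rounds in which \textbf{MS-EBR} finds an $\epsilon$-QNE is at most
\[
 C\gamma^2\kappa\,\exp\big(-c\,(\gamma^{-2}\log\kappa)^{1/3}\big).
\]
\end{theorem}
\begin{proof}
Let $J\triangleq\lfloor c'(\gamma^{-2}\log\kappa)^{1/3}\rfloor$ for a small absolute constant $c'$. If $J=0$, apply Theorem~\ref{thm-cbr}. Otherwise $J\log(4W)=\mathcal O(\gamma^2J^3)$, so we may choose $c'$ such that $(4W)^J\le\kappa$. Since $(1-\frac1{2J})^J\ge\frac12$, the slopes of all layers lie in $[\epsilon/6,\epsilon/3]$, and Lemma~\ref{layer} applies $J$ times. The last layer guarantees the decrease $\mu_J=(4W)^J\epsilon^2/(9L)\le\Delta$. The costs satisfy $R_0=1$ and $R_{j+1}+10k\le W(R_j+10k)$. The total number of rounds is therefore at most
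\[
 (1+\Delta/\mu_J)R_J\le18\kappa\,4^{-J}(1+10k)=\mathcal O(\gamma^2\kappa\,2^{-J}).\qedhere
\]
\end{proof}

\begin{remark}
Consider two players in dimension $n\ge\log_2\kappa$. If $\gamma^2\ge\log\kappa/\log\log\kappa$, Corollary~\ref{cor} shows that no algorithm improves on \textbf{MS-CBR} by more than a polylogarithmic factor in the worst case. If $\gamma^2=o(\log\kappa/(\log\log\kappa)^3)$, Theorem~\ref{thm-ebr} improves the bound $\mathcal O(\kappa)$ by more than every power of $\log\kappa$. The threshold $G/\epsilon\approx\sqrt{\log\kappa}$ is thus intrinsic to the problem. \hfill$\Box$
\end{remark}

\section{Concluding remarks}\label{Sec-5}

Player-wise Moreau smoothing preserves the exact equilibria of a convex game, and in a potential game its residual can be reduced at a dimension-free rate. We have shown that these two facts do not combine into a guarantee of proximity to an approximate QNE. Under nonsmooth coupling, such a guarantee costs exponentially many best responses, even for two strongly convex players with a common objective. Under Lipschitz coupling, the cost is $L\Delta/\epsilon^2$ up to one logarithm, unless $G/\epsilon$ falls below about $\sqrt{\log\kappa}$.

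Two gaps remain. The first is the logarithm between Corollary~\ref{cor}-(ii) and Theorem~\ref{thm-cbr}. The second concerns fixed $\gamma$, where our bounds do not decide whether the saving over $\kappa$ can be a positive power of $\kappa$. The constants in both the lower bound and \textbf{MS-EBR} are large, so the results describe worst-case growth and make no claim about performance on small instances.

\begin{thebibliography}{99}\small
\bibitem{abrs} H. Attouch, J. Bolte, P. Redont, and A. Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka--{\L}ojasiewicz inequality. \emph{Mathematics of Operations Research}, 35(2):438--457, 2010.
\bibitem{bcch} M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. \emph{arXiv:2605.13806}, 2026.
\bibitem{burkholder} D. L. Burkholder. Martingale transforms. \emph{Annals of Mathematical Statistics}, 37(6):1494--1504, 1966.
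\bibitem{cdhs} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.
\bibitem{clarke} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{davis-drusvyatskiy} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 29(1):207--239, 2019.
\bibitem{drucker} A. Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Transactions on Computation Theory}, 5(3), 2013.
\bibitem{ekeland} I. Ekeland. On the variational principle. \emph{Journal of Mathematical Analysis and Applications}, 47(2):324--353, 1974.
\bibitem{facchinei-pang} F. Facchinei and J.-S. Pang. Nash equilibria: The variational approach. In \emph{Convex Optimization in Signal Processing and Communications}. Cambridge University Press, 2009.
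\bibitem{hpv} M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{Journal of Complexity}, 5(4):379--416, 1989.
\bibitem{hooke-jeeves} R. Hooke and T. A. Jeeves. ``Direct search'' solution of numerical and statistical problems. \emph{Journal of the ACM}, 8(2):212--229, 1961.
\bibitem{hubacek-yogev} P. Hub\'a\v{c}ek and E. Yogev. Hardness of continuous local search: Query complexity and cryptographic lower bounds. \emph{SIAM Journal on Computing}, 49(6):1128--1172, 2020.
\bibitem{kornowski-shamir} G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. \emph{Journal of Machine Learning Research}, 23(314):1--44, 2022.
\bibitem{kurka-pokorny} O. Kurka and D. Pokorn\'y. Notes on the trace problem for separately convex functions. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 23(4), 2017.
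\bibitem{lasry-lions} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel Journal of Mathematics}, 55(3):257--266, 1986.
\bibitem{lei-shanbhag} J. Lei and U. V. Shanbhag. Asynchronous schemes for stochastic and misspecified potential games and nonconvex optimization. \emph{Operations Research}, 68(6):1742--1766, 2020.
\bibitem{lsps} J. Lei, U. V. Shanbhag, J.-S. Pang, and S. Sen. On synchronous, asynchronous, and randomized best-response schemes for stochastic Nash games. \emph{Mathematics of Operations Research}, 45(1):157--190, 2020.
\bibitem{monderer-shapley} D. Monderer and L. S. Shapley. Potential games. \emph{Games and Economic Behavior}, 14(1):124--143, 1996.
\bibitem{nash} J. Nash. Non-cooperative games. \emph{Annals of Mathematics}, 54(2):286--295, 1951.
\bibitem{pang-razaviyayn} J.-S. Pang and M. Razaviyayn. A unified distributed algorithm for noncooperative games. In \emph{Big Data over Networks}. Cambridge University Press, 2016.
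\bibitem{pang-scutari} J.-S. Pang and G. Scutari. Nonconvex games with side constraints. \emph{SIAM Journal on Optimization}, 21(4):1491--1522, 2011.
\bibitem{qiao-valiant} M. Qiao and G. Valiant. A theory of selective prediction. In \emph{Conference on Learning Theory}, 2019.
\bibitem{renaud} M. Renaud, A. Leclaire, and N. Papadakis. On the Moreau envelope properties of weakly convex functions. \emph{arXiv:2509.13960v2}, 2025.
\bibitem{xiao} Z. Xiao. Potentiality-based smoothed randomized stochastic gradient schemes for solving nonconvex nonsmooth games under uncertainty. \emph{arXiv:2602.19325}, 2026.
\bibitem{xiao-shanbhag} Z. Xiao and U. V. Shanbhag. Equilibrium invariance, proximality, and surrogation: Moreau-smoothed best-response pathways in stochastic nonsmooth games. \emph{arXiv:2603.00934}, 2026.
\bibitem{zhang} J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In \emph{International Conference on Machine Learning}, 2020.
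\end{thebibliography}

\end{document}
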